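# Localizing Regularized Kernel Methods in the Feature Space: Sharp Smoothness Thresholds for Universal Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

SVM-KNN predicts at a testing point by a support vector machine trained on its $k$ nearest neighbors. For Euclidean neighbors, Hable (2013) proved universal consistency under little more than continuous differentiability of the kernel. A second version of the method selects the neighbors in the feature space of the kernel. This article determines how far his theorem carries over to that version. We assume an injective, nowhere vanishing feature map, bounded outputs, a clippable convex loss, and regularization of Hable's type.

All kernels of a regular Denjoy–Carleman class then yield universal consistency if and only if the class is quasianalytic. In particular, real analytic kernels do. In contrast, given $k_n=o(n)$ and $\varepsilon>0$, there are an infinitely differentiable universal kernel and a noise-free classification problem with uniform inputs such that, for all large $n$, all $k_n$ neighbors have the wrong label with probability at least $1-\varepsilon$. Sharp thresholds are also obtained for finitely differentiable kernels and for translation invariant kernels. A product of two or more univariate Matérn kernels yields universal consistency exactly when all smoothness parameters are at least $1/2$.

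**Keywords:** regularized kernel methods, localization, SVM-KNN, feature space, universal consistency, quasianalytic classes

## 1. Introduction

A global learning algorithm can be made local by training it, for each testing point, only on nearby observations. If the algorithm is a support vector machine (SVM) and the observations are the $k$ nearest neighbors (kNN), the result is called SVM-KNN. There are two ways to choose the neighbors. Zhang et al. (2006) use a distance on the input space. Blanzieri and Melgani (2008) and Segata and Blanzieri (2010) use the distance in the feature space, so that a single kernel governs both the selection of the data and the fit.

Hable (2013) proved universal consistency of the first version with the Euclidean distance. His kernel only has to be bounded, continuously differentiable and nowhere degenerate. The theorem does not cover the second version, although four of the five experimental studies which he cites for SVM-KNN concern that version. For the most familiar kernels, the difference is harmless: a Gaussian kernel preserves the Euclidean order of the neighbors, and a polynomial kernel has a finite-dimensional feature space. In general, however, the inputs are mapped to a subset of an infinite-dimensional Hilbert space.

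In this article, it is shown that Hable's assumptions on the kernel do not suffice for feature space neighbors, even if the kernel is also universal and infinitely differentiable. For several scales of assumptions, we locate the exact point at which consistency is restored. Among smoothness classes of Denjoy–Carleman type, this point is quasianalyticity. If the feature map has $m$ continuous derivatives, it suffices that inputs at distance $r$ have features at distance of order at least $r^m$, and no lower bound of smaller order suffices. For inputs with a density and $2\le m<\infty$, this condition is replaced by an integral test. Failure also occurs for standard kernels, namely for rough product kernels. The positive results assume an injective, nowhere vanishing feature map and the settings on loss and regularization given in Section 3.

The closest earlier work concerns plain kNN in metric spaces. Stone (1977) proved universal consistency in $\mathbb R^d$ by covering the space with finitely many cones. Cérou and Guyader (2006) used an example of Preiss (1979) to show that kNN can fail in infinite dimension. Collins et al. (2020) present this example in Hilbert space, and they extend Stone's argument to spaces of $\sigma$-finite Nagata dimension, a condition studied by Preiss (1983). Pestov (2025) proves that this condition is also necessary in complete separable spaces, and he gives a metric on the real line for which kNN fails. See Györfi et al. (2026) for regression, and Hatko (2015) for families of norms and for the limitations of Stone's argument with quasinorms.

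Our positive results build on Stone's cones. Our counterexamples build on Preiss's idea of placing wrongly labeled mass closer to many cells than these cells are to each other. The general theory does not say, however, which analytic properties of a kernel permit this geometry, and that is what the thresholds below determine. Moreover, a wrong majority among the neighbors need not mislead a weakly regularized SVM. With the exception of the integral test, our examples therefore make the neighbors unanimously wrong, and they do so for all large sample sizes.

Section 2 defines the method, Section 3 states the main results, Section 4 treats product kernels, and Section 5 concludes. The proofs are in the appendices.

## 2. Setup: SVM-KNN in the Feature Space

Let $\mathcal X=(0,1)^d$ and let $\mathcal Y\subset[-1,1]$ be closed. The testing pair $(X,Y)$ and the training pairs $(X_1,Y_1),\dots,(X_n,Y_n)$ are independent with distribution $P$. The distribution of $X$ is denoted by $\mu$.

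Let $K$ be a continuous kernel on $\mathcal X$ with reproducing kernel Hilbert space $H$ and feature map $\Phi(x)=K(\cdot,x)$. Throughout, the word "kernel" includes the assumption

$$\Phi\text{ is injective and nowhere zero.}\tag{1}$$

Both parts are necessary for universal consistency. The method cannot distinguish inputs with equal features, and all functions in $H$ vanish where $\Phi$ does. The feature space distance is

$$d_K(x,x')=\|\Phi(x)-\Phi(x')\|_H .$$

Let $I_n$ contain the indexes of the $k_n$ training inputs which are $d_K$-closest to $X$. As in Hable (2013), ties are broken by $|U_i-U|$, where $U,U_1,U_2,\dots$ are independent auxiliary uniform variables. For a loss $L:\mathcal Y\times\mathbb R\to[0,\infty)$, the local SVM is

$$f_n=\arg\min_{f\in H}\ \frac1{k_n}\sum_{i\in I_n}L(Y_i,f(X_i))+\Lambda_n\|f\|_H^2 .\tag{2}$$

The parameter $\Lambda_n>0$ may depend measurably on the training data and on $(X,U)$. The prediction is $\hat f_n(X)$, where $\hat t=\max\{-1,\min\{t,1\}\}$ denotes clipping. Measurability follows as in Hable (2013, Appendix B).

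The method is *consistent* for $P$ if $\mathbb E L(Y,\hat f_n(X))$ converges to the Bayes risk $\mathcal R_P^*$. This implies that the risk given the training data converges to $\mathcal R^*_P$ in probability.

## 3. Main Results

The positive results use the following feature space version of Hable's settings.

**Settings:** The loss is measurable and convex in $t$. It is Lipschitz in $t$ on bounded intervals, uniformly in $y$, and it satisfies

$$L_0:=\sup_yL(y,0)<\infty,\qquad L(y,\hat t)\le L(y,t).$$

Further, $k_n\to\infty$ and $k_n/n\to0$. For some constants $c_1,c_2>0$ and some positive sequence $\lambda_n\to0$,

$$c_1\max\{\lambda_n,\tilde\Lambda_n\}\le\Lambda_n\le c_2\max\{\lambda_n,\tilde\Lambda_n\},\qquad \tilde\Lambda_n=\frac1{k_n}\sum_{i\in I_n}d_K(X_i,X)^{3/2}.\tag{3}$$

No coupling between $k_n$ and $\lambda_n$ is required. The clipping inequality holds for the hinge, least squares, $\varepsilon$-insensitive, Huber and pinball losses. It is also used in Hable's proof, and it excludes the logistic loss, whose Bayes predictor can leave $[-1,1]$.

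We call a kernel *reliable* if the method is consistent for every $P$ under every choice of the settings.

For the negative results, a *noise-free problem* consists of a distribution $\mu$ and a compact set $S\subset\mathcal X$, with $Y=1$ if $X\in S$ and $Y=-1$ otherwise. We call a kernel *deceptive* if, for every sequence $k_n=o(n)$ and every $\varepsilon>0$, there is a noise-free problem with

$$\liminf_{n\to\infty}\ \mathbb P\big(Y=1\text{ and }Y_i=-1\text{ for all }i\in I_n\big)\ge1-\varepsilon .\tag{4}$$

All kernels in our counterexamples take values in $(0,1]$. For such kernels, (4) defeats the hinge loss SVM-KNN for *every* choice of $\Lambda_n$. Indeed, on the event in (4), the optimality condition for (2) gives $f_n=-\sum_{i\in I_n}\alpha_i\Phi(X_i)$ with $\alpha_i\ge0$ not all zero. Hence $f_n(X)<0$ while $Y=1$. The same holds for any data-driven number of neighbors not exceeding $k_n$.

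All these kernels are also universal on $[0,1]^d$, so the suitably regularized global SVM is universally consistent with them (Steinwart, 2005). Those in Theorems 1 and 2 satisfy Hable's assumptions as well, so that Euclidean SVM-KNN is universally consistent too.

The first theorem concerns smoothness alone. A sequence $1=M_0\le M_1\le\cdots$ is *regular* if it is logarithmically convex and $\sup_{j\ge1}(M_{j+1}/M_j)^{1/j}<\infty$. The Denjoy–Carleman class $C^M$ consists of the smooth functions $g$ which, on each compact set, satisfy

$$|\partial^\alpha g|\le A^{|\alpha|+1}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all }\alpha$$

with some constant $A$. The class is quasianalytic exactly when

$$\sum_{j\ge1}\frac{M_{j-1}}{jM_j}=\infty.\tag{5}$$

**Theorem 1** *Let $M$ be regular.*

*(a) If (5) holds, every kernel in $C^M(\mathcal X\times\mathcal X)$ is reliable.*

*(b) If (5) fails, then $C^M(\mathcal X\times\mathcal X)$ contains a deceptive kernel. For any given $k_n=o(n)$ and $\varepsilon>0$, this kernel can be chosen so that (4) holds with $\mu$ uniform on $\mathcal X$.*

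The choice $M_j=1$ shows that all real analytic kernels are reliable. Part (b) applies to every Gevrey class $M_j=(j!)^{s}$ with $s>0$. For $M_j=\prod_{i=1}^j\log^\beta(i+e)$, all kernels are reliable if $0\le\beta\le1$, and some are deceptive if $\beta>1$.

Below quasianalyticity, injectivity has to be quantified. A *gauge* is a nondecreasing function $\rho:(0,\infty)\to(0,\infty)$ with $\rho(0+)=0$. For $m\in\{1,2,\dots,\infty\}$, let $\mathcal K(m,\rho)$ be the set of kernels such that $\Phi\in C^m(\mathcal X,H)$ and, for some $c>0$,

$$d_K(x,x')\ge c\,\rho(|x-x'|)\qquad\text{for all }x\ne x'.$$

**Theorem 2** *Let $\rho$ be a gauge.*

*(a) Let $1\le m\le\infty$. If $\limsup_{r\to0}\rho(r)/r^l>0$ for some positive integer $l\le m$, then every kernel in $\mathcal K(m,\rho)$ is reliable. Otherwise, $\mathcal K(m,\rho)$ contains a deceptive kernel.*

*(b) Let $2\le m<\infty$ and assume the settings. If*

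$$\int_0^1\frac{\rho(r)^{1/m}}{r^2}\,dr=\infty,\tag{6}$$

*then every kernel in $\mathcal K(m,\rho)$ gives consistency whenever $\mu$ has a Lebesgue density. If (6) fails, then for every sequence $k_n$ as in the settings and every $\varepsilon>0$, there are a kernel in $\mathcal K(m,\rho)$ and a noise-free problem with uniform $\mu$ such that, for the hinge loss and every $\Lambda_n$ satisfying (3),*

$$\limsup_{n\to\infty}\ \mathbb P\big(Y\hat f_n(X)<0\big)\ge1-\varepsilon .$$

For example, let $2\le m<\infty$ and $\rho(r)=r^m\log^{-\beta}(1/r)$ near zero, with $\beta\ge0$. Consistency is guaranteed for all distributions exactly when $\beta=0$. It is guaranteed for all distributions with an input density exactly when $\beta\le m$.

Part (a) also provides a simple repair. If $\Phi$ is continuously differentiable, then $K(x,x')+a\langle x,x'\rangle$ is reliable for every $a>0$.

For translation invariant kernels, much less smoothness is needed.

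**Theorem 3** *Let $\rho$ be a gauge. Consider the kernels $K(x,x')=\kappa(x-x')$, with $\kappa$ continuous and positive definite on $\mathbb R^d$, which satisfy $d_K(x,x')\le C\rho(|x-x'|)$ for some $C$. If $\liminf_{r\to0}\rho(r)/r<\infty$, all of them are reliable. Otherwise, one of them is deceptive.*

## 4. An Illustrative Example

The counterexamples above are built for the purpose, but the same failure occurs for kernels in common use. Consider

$$K(x,x')=\prod_{j=1}^d\kappa_j(\theta_j|x_j-x_j'|),\qquad\theta_j>0,\tag{7}$$

where each factor is of one of two types (Rasmussen and Williams, 2006, § 4.2):

- a power exponential factor $\kappa_j(t)=\exp(-t^{\alpha_j})$ with $0<\alpha_j\le2$;
- a Matérn factor with smoothness $\nu_j>0$ and $\kappa_j(0)=1$, for which we put $\alpha_j=\min\{2\nu_j,2\}$.

Power exponential factors with exponents below one were used for image classification by Chapelle et al. (1999). All kernels (7) have positive spectral densities and are therefore universal (Micchelli et al., 2006).

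**Theorem 4** *Let $d\ge2$. The kernel (7) is reliable if $\min_j\alpha_j\ge1$, and it is deceptive otherwise.*

To see the mechanism, call $(z;x_1,\dots,x_N)$, $N\ge2$, a *star* of order $N$ with *hub* $z$ and *leaves* $x_i$ if

$$d_K(x_i,z)<d_K(x_i,x_j)\qquad\text{for all }i\ne j.$$

For the Euclidean distance in the plane, a star has at most five leaves.

Now take $K(x,x')=e^{-D(x-x')}$ with $D(t,s)=|t|^{1/2}+|s|$. Put $z=0$ and $x_i=(t_i,s_i)=(10^{3^i},3^{-i})$. For $i<j$,

$$D(x_j-x_i)-D(x_j)\ \ge\ s_i-2s_j-t_i/\sqrt{t_j}\ \ge\ 3^{-i-1}-10^{-3^i/2}\ >\ 0,$$

and $D(x_j)>D(x_i)$. Thus there are stars of every order. The map $(t,s)\mapsto(a^2t,as)$ multiplies $D$ by $a$, so such stars fit into every open set.

Put a small mass with label $-1$ on the hub, and spread a large mass with label $1$ over very many leaves. For a long range of sample sizes, the hub holds more than $k_n$ observations while the leaf of the testing point holds none. All neighbors are then wrong. Appendix C repeats this inside the leaves and staggers the repetitions so that every large sample size is affected.

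## 5. Conclusions

The two versions of SVM-KNN need different assumptions on the kernel. With Euclidean neighbors, one derivative is enough. With feature space neighbors, the smoothness of the feature map has to be matched by the rate at which it separates points. Quasianalyticity enforces this match, and so does translation invariance combined with a Lipschitz feature map.

Theorems 1 to 3 are sharp for classes of kernels, and an individual kernel beyond a threshold may still be reliable. The counterexamples in Theorems 2(a), 3 and 4 use singular input distributions. In Theorem 2(b), failure is proved along a subsequence and under (3). Whether it persists there for arbitrary regularization is left open.

## Appendix A. Preparations

In Appendices A and B, the settings are assumed. Write $k=k_n$ and

$$\hat Q_n(t)=\frac1k\sum_{i\in I_n}L(Y_i,t),\qquad Q_x(t)=\int L(y,t)\,P(dy|x).$$

**Lemma 5** *For every kernel and every $P$, both $R_n=\max_{i\in I_n}d_K(X_i,X)$ and*

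$$\hat Q_n(\hat f_n(X))-\min_{|t|\le1}\hat Q_n(t)$$

*converge to zero in probability.*

**Proof** For $\mu$-almost every $\xi$, every $d_K$-ball around $\xi$ has positive mass, because it contains a Euclidean ball. Since $k/n\to0$, the law of large numbers gives $R_n\to0$ in probability. Hence also $\Lambda_n\to0$ in probability.

Comparison with $f=0$ in (2) gives $\|f_n\|_H^2\le L_0/\Lambda_n$. By (3),

$$\frac1k\sum_{i\in I_n}|f_n(X_i)-f_n(X)|^2\le\frac{L_0R_n^{1/2}\tilde\Lambda_n}{\Lambda_n}\le\frac{L_0R_n^{1/2}}{c_1}.$$

For $|t|\le1$, let $g_t=t\,\Phi(X)/K(X,X)$. Then $\|g_t\|_H^2\le1/K(X,X)$, and $|g_t(X_i)-t|\le R_nK(X,X)^{-1/2}$ for $i\in I_n$. The Lipschitz property, the clipping inequality and (2) now give, uniformly in $|t|\le1$,

$$\begin{aligned}\hat Q_n(\hat f_n(X))&\le\frac1k\sum_{i\in I_n}L(Y_i,f_n(X_i))+o_P(1)\\&\le\frac1k\sum_{i\in I_n}L(Y_i,g_t(X_i))+\Lambda_n\|g_t\|_H^2+o_P(1)=\hat Q_n(t)+o_P(1).\qquad\blacksquare\end{aligned}$$

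A *cone at $z$* is a subset of $\mathcal X\setminus\{z\}$ in which any two points $x,x'$ satisfy

$$d_K(x,x')<\max\{d_K(x,z),d_K(x',z)\}.$$

A Borel set $A\subset\mathcal X$ is a *Stone set* if there is an integer $\gamma$ such that, for every $z\in\mathcal X$, the set $A\setminus\{z\}$ is covered by $\gamma$ cones at $z$. Here $z$ need not belong to $A$. The next proof follows Stone (1977); compare Collins et al. (2020).

**Lemma 6** *If countably many Stone sets cover $\mu$-almost all of $\mathcal X$, the method is consistent for $P$.*

**Proof** Fix a Stone set $A$ and put $(X_0,U_0)=(X,U)$. Count the indexes $i\ge1$ such that $X_i\in A$ and point $0$ is one of the $k$ nearest neighbors of point $i$ among the other $n$ points.

A cone at $X_0$ contains at most $k$ of these points. Otherwise, the one farthest from $X_0$ would have $k$ strictly closer points. The same argument applies to the points with $X_i=X_0$ and $U_i>U_0$, and to those with $X_i=X_0$ and $U_i<U_0$. Exchangeability therefore gives, for Borel $g\ge0$,

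$$\mathbb E\Big[1_A(X)\frac1k\sum_{i\in I_n}g(X_i)\Big]\le(\gamma+2)\,\mathbb Eg(X).\tag{8}$$

Bounded $d_K$-Lipschitz functions are dense in $L_1(\mu)$. Indeed, $\mu$ is inner regular, and $(1-j\,d_K(\cdot,F))_+\to1_F$ for compact $F$ by (1). Let $g$ be bounded and Borel, and let $g_0$ be bounded and $d_K$-Lipschitz. By (8) and Lemma 5,

$$\limsup_n\ \mathbb E\Big[1_A(X)\frac1k\sum_{i\in I_n}|g(X_i)-g(X)|\Big]\le(\gamma+3)\|g-g_0\|_{L_1(\mu)}.$$

So the left side is zero. Finitely many Stone sets carry mass arbitrarily close to one, so the factor $1_A(X)$ can be removed.

Apply this to $g(x)=Q_x(t)$. Given all inputs and tie-breaking variables, $\hat Q_n(t)$ has mean $k^{-1}\sum_{i\in I_n}Q_{X_i}(t)$ and variance $O(1/k)$. Thus $\hat Q_n(t)\to Q_X(t)$ in probability. By the Lipschitz property, the convergence is uniform in $|t|\le1$. Lemma 5 and bounded convergence yield

$$\mathbb EL(Y,\hat f_n(X))\to\mathbb E\min_{|t|\le1}Q_X(t).$$

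The limit is at most $\mathcal R_P^*$ by the clipping inequality, and each term of the sequence is at least $\mathcal R_P^*$. ∎

We say that $\xi\in\mathcal X$ has *finite order* if, for some integer $l\ge1$, the map $\Phi$ is $C^l$ near $\xi$ and

$$\liminf_{x\to\xi}\frac{d_K(x,\xi)}{|x-\xi|^l}>0.$$

**Lemma 7** *The points of finite order are covered by countably many Stone sets.*

**Proof** Since $K$ is continuous, $H$ is separable. Let $\Pi_r$ be the projection onto the first $r$ vectors of an orthonormal basis, or the identity if $r\ge\dim H$. Let $A_r$ be the set of $\xi\in\mathcal X$ such that

$$\|(\mathrm{id}-\Pi_r)(\Phi(x)-\Phi(\xi))\|_H\le\tfrac1{10}d_K(x,\xi)\quad\text{for all }x\in\mathcal X\text{ with }|x-\xi|<1/r.$$

This set is closed in $\mathcal X$.

Let $\xi$ have finite order, and let $V$ be the span of the partial derivatives of $\Phi$ at $\xi$ of orders $1,\dots,l$. By Taylor's formula, the distance from $\Phi(x)-\Phi(\xi)$ to $V$ is $o(|x-\xi|^l)$, hence $o(d_K(x,\xi))$. Since $V$ is finite-dimensional, $\Pi_r\to\mathrm{id}$ uniformly on its unit ball. Therefore $\xi\in A_r$ for large $r$.

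It remains to show that every nonempty compact $A\subset A_r$ of Euclidean diameter below $1/r$ is a Stone set. Given $z\in\mathcal X$, choose a point $a\in A$ which is $d_K$-closest to $z$, and put

$$W=\Pi_rH+\mathbb R\,(\Phi(a)-\Phi(z)).$$

For $x\in A\setminus\{z\}$, we have $d_K(x,a)\le2d_K(x,z)$. Hence the unit vector $e_x=(\Phi(x)-\Phi(z))/d_K(x,z)$ lies within $1/5$ of $W$.

Partition the unit ball of $W$ into at most $9^{r+1}$ sets of diameter at most $1/2$, and classify $x$ by the projection of $e_x$ onto $W$. If $x,x'$ are in the same class, then $\|e_x-e_{x'}\|_H\le9/10$, so $\langle e_x,e_{x'}\rangle>1/2$. With $s=d_K(x,z)$ and $s'=d_K(x',z)$,

$$d_K(x,x')^2<s^2+s'^2-ss'\le\max\{s,s'\}^2.$$

Each class is thus a cone at $z$. ∎

## Appendix B. Proofs of the Positive Statements

By Lemmas 6 and 7, consistency follows once $\mu$-almost every point has finite order.

### B.1 Quasianalytic Kernels (Theorem 1(a))

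We use the Łojasiewicz inequality for quasianalytic classes (Bierstone and Milman, 2004, § 6) in the following form. If $M$ is regular, (5) holds, and $\xi$ is an isolated zero of $g\in C^M$, then $|g(x)|\ge c|x-\xi|^{2l}$ near $\xi$ for some $c>0$ and some integer $l\ge1$.

The function $g(x)=K(x,x)-2K(x,\xi)+K(\xi,\xi)=d_K(x,\xi)^2$ belongs to $C^M$, and by (1) it vanishes only at $\xi$. Since $K$ is infinitely differentiable, so is $\Phi$ (Steinwart and Christmann, 2008, § 4.3). Hence every point has finite order. ∎

### B.2 Finite Smoothness (Theorem 2(a))

Fix $\xi$ and write $\Phi(\xi+h)-\Phi(\xi)=T(h)+o(|h|^l)$ with an $H$-valued polynomial $T$. Since $\|T(h)\|_H^2$ is a real polynomial, the function

$$r\mapsto r^{-2l}\min_{|h|=r}\|T(h)\|_H^2$$

is semialgebraic. It is therefore monotone near zero and has a limit in $[0,\infty]$. The assumption on $\rho$ makes its upper limit positive. So the limit is positive, and $\xi$ has finite order. ∎

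### B.3 Inputs with a Density (Theorem 2(b))

Every point at which the derivative $\Phi'$ is injective has finite order. We assume that $\Phi'$ has some fixed rank $p<d$ on a set $Z$ of positive Lebesgue measure and show that (6) then fails.

*Reduction to a curve.* Take a density point of $Z$ which lies in $Z$, and choose $g_1,\dots,g_p\in H$ whose gradients are independent there. Complete them by linear functions to a local, bi-Lipschitz $C^m$ chart $y$.

At points of $Z$ in the chart, the null space of $\Phi'$ is contained in the common null space of $g_1',\dots,g_p'$. Both have dimension $d-p$, so they coincide. Thus $\partial\Phi/\partial y_d=0$ on $Z$. By Fubini's theorem, restriction to a suitable segment in direction $y_d$ gives a $C^m$ curve $F:[0,1]\to H$ such that $F'=0$ on a set of positive measure and

$$\|F(s)-F(s')\|_H\ge c\rho(c|s-s'|)\qquad(s\ne s').$$

*Summation over scales.* This step adapts the classical estimate for the Marcinkiewicz integral (Stein, 1970, Chapter I). Let $Z_0$ be the set of accumulation points of $\{F'=0\}$. It is closed and has positive measure. All derivatives of $F$ of orders $1,\dots,m$ vanish on $Z_0$, since a first nonvanishing derivative would isolate the zero of $F'$. With $\delta=\operatorname{dist}(\cdot,Z_0)$, Taylor's formula gives $\|F'\|_H\le C\delta^{m-1}$. Put

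$$\sigma_j=\big(c\rho(c2^{-j})\big)^{1/m},\qquad G_j=(\delta/\sigma_j)^{m-1}1_{\{\delta\le\sigma_j\}}.$$

Let $J$ be a dyadic interval of length $2^{-j}$ which meets $Z_0$. If $\delta\le\sigma_j$ on $J$, then $\sigma_j^m\le C\int_J\delta^{m-1}$, so $\int_JG_j\ge\sigma_j/C$. Otherwise, the 1-Lipschitz function $\delta$ lies in $[\sigma_j/2,\sigma_j]$ on a subset of $J$ of measure at least $\sigma_j/2$, so $\int_JG_j\ge2^{-m}\sigma_j$. There are at least $2^j|Z_0|$ such intervals. Hence

$$2^j\sigma_j\le C'\int_0^1G_j.\tag{9}$$

Group the indexes $j$ according to the interval $(2^{-i-1},2^{-i}]$ which contains $\sigma_j$. Each group is finite. If $j(i)$ is the largest index of a nonempty group, the sum of $2^j\sigma_j$ over that group is at most $4\cdot2^{j(i)}\sigma_{j(i)}$. Since $m\ge2$, we have pointwise

$$\sum_iG_{j(i)}\le\sum_{i:\,2^{-i}\ge\delta}(2^{i+1}\delta)^{m-1}\le2^m.$$

By (9), $\sum_j2^j\sigma_j<\infty$. As $\rho$ is monotone, the integral in (6) is finite. ∎

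### B.4 Translation Invariant Kernels (Theorem 3)

By Bochner's theorem, $d_K(x,x+h)^2=2\int(1-\cos\langle\omega,h\rangle)\,\nu(d\omega)$ for a finite measure $\nu$. Let $h$ tend to zero along a coordinate axis, through radii at which $\rho(r)/r$ stays bounded. Fatou's lemma shows that $\nu$ has finite second moments.

Hence $\Phi$ is $C^1$, with $\|\Phi'(x)h\|_H^2=\int\langle\omega,h\rangle^2\nu(d\omega)$. If this vanished for some $h\ne0$, then $\Phi$ would be constant in direction $h$, contrary to (1). So every point has finite order. ∎

### B.5 Product Kernels (Theorem 4)

Write $K(x,x')=e^{-D(x-x')}$, where $D(h)=\sum_j\psi_j(|h_j|)$ and $\psi_j(t)=-\log\kappa_j(\theta_jt)$. Then $d_K$ is a strictly increasing function of $D$.

For a Matérn factor of smoothness $\nu$, we have $\psi_j'(t)=\theta_j\mathsf K_{\nu-1}(\theta_jt)/\mathsf K_\nu(\theta_jt)$, where $\mathsf K_\nu$ is the modified Bessel function of the second kind. This derivative is positive and continuous. As $t\to0$, it is asymptotic to a positive multiple of

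$$t^{2\nu-1}\ \ (\nu<1),\qquad t\log(1/t)\ \ (\nu=1),\qquad t\ \ (\nu>1).\tag{10}$$

Assume $\min_j\alpha_j\ge1$. For both types of factors, there is then a $C\ge1$ with $\psi_j'(s)\le C\psi_j'(t)$ for $0<s\le t\le1$. Integration gives, for $a,b\in[0,1]$,

$$\psi_j(|a-b|)\le\begin{cases}\psi_j(a)-\psi_j(b)/C,&b\le a,\\ C(\psi_j(b)-\psi_j(a)),&b>a.\end{cases}\tag{11}$$

Fix $z\in\mathcal X$. Let $h=x-z$ and $h'=x'-z$ lie in the same closed orthant, with $u=D(h)\ge u'=D(h')>0$. Define probability vectors by $p_j=\psi_j(|h_j|)/u$ and $p'_j=\psi_j(|h_j'|)/u'$. We claim that

$$\psi_j(|h_j-h_j'|)\le p_ju-p_j'u'/C+(C+1)u'|p_j-p_j'|.$$

If $|h_j'|\le|h_j|$, this is immediate from (11). Otherwise, (11) bounds the left side by $Cu'|p_j-p_j'|$, and $p_ju-p_j'u'/C\ge-u'|p_j-p_j'|$.

Summation over $j$ gives $D(h-h')<u$ whenever $\|p-p'\|_1<1/(C(C+1))$. Classify the points by their orthant and by a fixed finite partition of the probability simplex into sets of smaller diameter. The classes are cones at $z$. Thus $\mathcal X$ is a Stone set, and Lemma 6 applies. ∎

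## Appendix C. Unanimously Wrong Neighbors

Consider a noise-free problem with positive set $S$. We say that a set $Z$ *screens* a set $B$ if

$$d_K(\xi,z)<d_K(\xi,x)\qquad\text{for all }\xi\in S\cap B,\ z\in Z,\ x\in S\setminus B.$$

If, in addition, $Z$ contains at least $k_n$ training inputs, then every positively labeled neighbor of a point of $S\cap B$ lies in $S\cap B$. By Chernoff's bound,

$$\mathbb P(Z\text{ contains fewer than }k_n\text{ training inputs})\le e^{-n\mu(Z)/8}\quad\text{if }n\mu(Z)\ge2k_n.\tag{12}$$

Fix $k_n=o(n)$, a number $\eta\in(0,1/6]$ and an integer $q\ge1/\eta$. Put $b_1=\dots=b_q=1$ and

$$v_t=\frac{\eta2^{-t}}{2qb_t},\qquad N_t=(2t\,n_{t+q-1})^d,\qquad b_{t+q}=b_tN_t.$$

Here $n_1<n_2<\cdots$ are positive integers such that $nv_t\ge\max\{2k_n,t\}$ for all $n\ge n_t$. The recursion is well defined because $b_1,\dots,b_{t+q-1}$ depend only on $N_1,\dots,N_{t-1}$.

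A *cascade* starts at stage $0$ with $q$ disjoint compact sets, called roots and numbered modulo $q$. They are the initial current cells. At stage $t\ge1$, each of the $b_t$ current cells $B$ inside root number $t$ receives a hub $Z_B\subset B$. It is then replaced by $N_t$ disjoint compact children contained in $B\setminus Z_B$. Let $S$ be the compact set of points which lie in a current cell after every stage.

**Lemma 8** *Assume that, at every stage $t$, each hub $Z_B$ screens each child $B'$ of $B$, and that $\mu(Z_B)\ge v_t$ and $\mu(S\cap B')\le1/N_t$. Assume also that $S$ has mass at least $(1-3\eta)/q$ in each root. Then (4) holds with $\varepsilon=4\eta$.*

**Proof** Let $n_t\le n\le n_{t+q-1}$. Fix a testing point in $S$ which lies in root number $t$, and let $B'$ be its cell created at stage $t$. A neighbor can have label $1$ only if $S\cap B'$ contains a training input or the hub contains fewer than $k_n$ of them. By (12), this has probability at most $1/t+e^{-t/8}$.

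For $n_s\le n<n_{s+1}$ and $s\ge q$, this bound applies to $t=s-q+2,\dots,s$, that is, to $q-1$ different roots. The lower limit in (4) is therefore at least $(1-1/q)(1-3\eta)\ge1-4\eta$. ∎

**Lemma 9** *Let $E\subset\mathcal X$ be nonempty. Assume that every neighborhood of every point of $E$ contains stars of every order whose leaves lie in $E$. Then $K$ is deceptive.*

**Proof** We build a cascade whose cells are closed Euclidean balls with centers in $E$. Since $E$ is infinite, we can choose $q$ disjoint roots in $\mathcal X$. Let $F$ be their union.

Let $B$ be a cell with center $a$ which is to be replaced at stage $t$. By (1) and compactness, $\Delta=d_K(a,F\setminus\operatorname{int}B)>0$. Choose a star of order $N_t$, with hub $z$ and leaves in $E$, in the open set

$$O=\{x\in\operatorname{int}B:\ d_K(x,a)<\Delta/3\}.$$

Put $Z_B=\{z\}$. As children, take disjoint balls in $O\setminus\{z\}$ around the leaves, of radius at most $1/t$. Make them so small that $d_K(\xi,z)<d_K(\xi,x)$ whenever $\xi$ and $x$ lie in different children. For $\xi$ in a child and $x\in F\setminus B$, we have $d_K(\xi,z)<2\Delta/3<d_K(\xi,x)$. Hence $Z_B$ screens every child.

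Give mass $\eta2^{-t}/b_t$ to each hub of stage $t$. In each root, give mass $(1-\eta)/q$ to $S$, divided equally among the children at each replacement. This defines a probability measure to which Lemma 8 applies. ∎

## Appendix D. Proofs of the Negative Statements

The kernels for Theorems 1 to 3 have the form

$$K(x,x')=\exp(-\|\Psi(x)-\Psi(x')\|^2),\tag{13}$$

where $\Psi$ is a continuous injective map from $[0,1]^d$ into a separable Hilbert space. Every such kernel is universal (Christmann and Steinwart, 2010, Theorem 2.2). The distance $d_K$ is a strictly increasing function of $\|\Psi(x)-\Psi(x')\|$ and is comparable to it. If $\Psi$ is $C^m$, then so is $\Phi$. Indeed, up to an isometry, $\Phi$ is the composition of $\Psi$ with the smooth map $u\mapsto e^{-\|u\|^2}(\sqrt{2^j/j!}\,u^{\otimes j})_{j\ge0}$.

A *pattern* in a closed box $B$ consists of a compact hub $Z\subset B$ and finitely many disjoint closed boxes, called cells, in $\operatorname{int}B\setminus Z$. Each cell has a smooth cutoff function with values in $[0,1]$ which equals one near the cell. The cutoffs have disjoint supports in $\operatorname{int}B\setminus Z$.

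For $0<\tau<1/2$ and a $d$-th power $N\ge2^d$, the *$(\tau,N)$-pattern* is the following. The hub is a slab of volume $\tau|B|$ at one face of $B$. The remaining box is divided into $N^{1/d}$ equal parts in each direction. The resulting boxes are shrunk equally about their centers to total volume $(1-2\tau)|B|$.

### D.1 Classes Which Are Not Quasianalytic (Theorem 1(b))

*Cutoffs.* For smooth functions on a closed unit cube, put

$$\|g\|_M=\sum_\alpha\frac{\sup|\partial^\alpha g|}{\alpha!\,M_{|\alpha|}}.$$

Logarithmic convexity gives $M_iM_j\le M_{i+j}$. By the Leibniz rule, the functions of finite norm form a Banach algebra, which is contained in $C^M$.

Cutoffs of finite norm come from the standard construction in Hörmander (1990, § 1.3). Convolve the indicator of an interval with the uniform densities on $[-r_j,r_j]$, $j\ge1$. The $j$-th derivative of the result is bounded by $(r_1\cdots r_j)^{-1}$. Take $r_j=2M_{j-1}/(jM_j)$ for $j>j_0$, and take $r_1,\dots,r_{j_0}$ small. The bound is then $O(2^{-j}j!M_j)$, so the norm is finite. Since (5) fails, $\sum_jr_j$ can be made arbitrarily small. Products of these functions are cutoffs for boxes.

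*The cascade.* Let $\mu$ be uniform and $\eta=\min\{\varepsilon/4,1/6\}$. Take as roots $q$ disjoint closed boxes in $\mathcal X$ of volume $(1-\eta)/q$, with cutoffs having disjoint supports. At stage $t$, use the $(\eta2^{-t},N_t)$-pattern in each cell to be replaced. Choose all cutoffs $\chi_B$ with finite norm.

The current cells in a root are congruent, and their total volume always is at least $(1-3\eta)/q\ge1/(2q)$. So the mass conditions of Lemma 8 hold. The diameters of the cells tend to zero.

*The kernel.* For $t\ge0$, let $\vartheta_t=1-\sum_B\chi_B$, summed over all cells which are current after stage $t$. Define

$$\Psi_t(x)=\Big((\chi_B(x))_{B\text{ created at stage }t},\ \frac{\vartheta_t(x)}2,\ \frac{\vartheta_t(x)\,x}{2\sqrt d}\Big),\qquad\Psi=(a_t\Psi_t)_{t\ge0}.$$

Each function $D_t(x,x')=|\Psi_t(x)-\Psi_t(x')|^2$ has finite norm. Choose $a_t>0$ such that $a_{t+1}\le a_t/2$ and $a_t^2\|D_t\|_M\le2^{-t}$. Then $\Psi$ is continuous. The kernel (13) equals $\exp(-\sum_ta_t^2D_t)$ and belongs to the Banach algebra.

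The map $\Psi$ is injective. Two points of $S$ eventually lie in different cells and are separated by a cutoff. If $x\notin S$, then $\vartheta_t(x)=1$ for large $t$, and the last two entries of $\Psi_t$ distinguish $x$ from every other point.

*Screening.* Let $B'$ be a child of $B$ created at stage $t$. Let $\xi\in S\cap B'$, $z\in Z_B$ and $x\in S\setminus B'$. Put $\Sigma=\sum_{j\ge0}a_{t+jq}^2$.

The maps $\Psi_s$ with $s<t$ are constant on $B$. All cutoffs created at stages $s\ge t$ vanish at $z$, and all $\vartheta_s$ vanish on $S$. Therefore

$$\|\Psi(\xi)-\Psi(z)\|^2\le\Sigma+\tfrac12\sum_{s\ge t}a_s^2\le\Sigma+\tfrac23a_t^2 .$$

The cells containing $\xi$ which are created at stages $t,t+q,\dots$ do not contain $x$. Further, the current cell of $x$ after stage $t$ was created at a stage $s\le t$ and does not contain $\xi$. Therefore

$$\|\Psi(\xi)-\Psi(x)\|^2\ge\Sigma+a_t^2 .$$

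So $Z_B$ screens $B'$, and Lemma 8 gives (4).

Finally, a point of a hub, together with one point of $S$ from each child, forms a star. Since $N_t\to\infty$ and the cells shrink, Lemma 9 with $E=S$ shows that the kernel is deceptive. ∎

### D.2 Finite Smoothness (Theorem 2)

The construction has two steps. The first gives a map which separates points according to $\rho$ but is flat on a prescribed set. The second adds coordinates which create screening there. A $C^m$ map is called *flat on $E$* if all its derivatives of positive order at most $m$ vanish on $E$. Put $w_j=\rho(2\sqrt d\,2^{-j})$.

**Lemma 10** *Let $E_1\subset[0,1]$ be nonempty and compact. Assume that, for all $j\ge j_0$, every interval of length $2^{-j}$ in $[0,1]$ contains an interval of length $g_j>0$ at distance at least $g_j$ from $E_1$. Assume also that $w_j=o(g_j^l)$ for every positive integer $l\le m$. Then there is a $C^m$ map $\Psi_0:[0,1]^d\to\mathbb R^d$ which is flat on $E=E_1^d$ and satisfies $|\Psi_0(x)-\Psi_0(x')|\ge c\rho(|x-x'|)$ for some $c>0$ and all $x\ne x'$.*

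**Proof** Let $\delta=\operatorname{dist}(\cdot,E_1)$. For $i\ge0$, mollify the indicator of $\{\delta\ge2^{-i-1}\}$ at radius $2^{-i-2}$. The result $\beta_i$ takes values in $[0,1]$, equals one where $\delta\ge2^{-i}$, and vanishes where $\delta<2^{-i-2}$. It satisfies $|\beta_i^{(l)}|\le C_l2^{il}$. Put

$$u_i=\sup\{w_j/g_j:\ j\ge j_0,\ g_j<2^{-i+1}\},\qquad\phi=\sum_{i\ge0}(u_i-u_{i+1})\beta_i.$$

The $u_i$ are nonincreasing, and $u_i=o(2^{-i(l-1)})$ for every positive integer $l\le m$. At each point, at most three of the $\beta_i$ have a nonzero derivative of positive order. Hence the series and its derivatives of order below $m$ converge uniformly, and they vanish on $E_1$. So $F(s)=\int_0^s\phi$ is nondecreasing, $C^m$, and flat on $E_1$.

If $2^{-i}\le g_j<2^{-i+1}$, then $\phi\ge u_i\ge w_j/g_j$ wherever $\delta\ge g_j$. Thus $F$ increases by at least $w_j$ over every interval of length $2^{-j}$, for $j\ge j_0$.

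Put $\Psi_0(x)=(F(x_1),\dots,F(x_d))$. Suppose that the largest coordinate difference of $x$ and $x'$ lies in $[2^{-j},2^{-j+1})$. If $j\ge j_0$, the images are at distance at least $w_j\ge\rho(|x-x'|)$. Otherwise, their distance is at least the positive constant $w_{j_0}$. ∎

For each $t\ge1$, fix a pattern in the unit cube. Suppose that, for arbitrarily small scales $h$, a finite family of cubes of side $h$ with disjoint interiors in $[0,1]^d$ is given. At stage $t$, we select one such scale $h_t$ and copy the pattern into each of these cubes. Let $S$ be the set of points of $E$ which lie in a cell at every stage.

**Lemma 11** *Let $\Psi_0$ and $E$ be as in Lemma 10. If the scales $h_t$ are chosen successively small enough, there is a kernel (13) in $\mathcal K(m,\rho)$ for which the hub of each copy screens every cell of that copy.*

**Proof** Let $m_t=\min\{m,t\}$. Let $\Psi_t$ be the vector of all cutoffs of stage $t$, multiplied by $a_t=c_t'h_t^{m_t}$. As the supports are disjoint, we can choose $c_t'>0$, depending only on the pattern, so that all derivatives of $\Psi_t$ of orders $0,\dots,m_t$ have norm at most $2^{-t}$. Then $\Psi=(\Psi_t)_{t\ge0}$ is $C^m$. It separates points at least as well as $\Psi_0$, so (13) belongs to $\mathcal K(m,\rho)$.

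Choose $h_t$ so small that the following three conditions hold:

1. $a_t\le a_{t-1}/4$ if $t\ge2$.
2. For $1\le s<t$, the map $\Psi_s$ is constant within distance $\sqrt d\,h_t$ of each cell of stage $s$.
3. $|\Psi_0(z)-\Psi_0(\xi)|\le a_t/2$ whenever $\xi\in E$ and $|z-\xi|\le\sqrt d\,h_t$.

The third condition can be met because flatness makes its left side $o(h_t^{m_t})$, uniformly in $\xi$ and $z$.

Let $\xi\in S$ lie in a cell of stage $t$, let $z$ lie in the hub of the same copy, and let $x\in S$ lie outside that cell. Then $x$ lies in another cell of stage $t$, and

$$\|\Psi(\xi)-\Psi(z)\|^2\le\tfrac14a_t^2+a_t^2+2\sum_{s>t}a_s^2<2a_t^2\le\|\Psi(\xi)-\Psi(x)\|^2.\qquad\blacksquare$$

**Proof of the negative part of Theorem 2(a)** Here $\rho(r)=o(r^l)$ for every positive integer $l\le m$. Let $E_1$ be the Cantor set of numbers in $[0,1]$ whose base-5 digits all lie in $\{1,3\}$.

An interval of length $2^{-j}$ contains a 5-adic interval of at least a tenth of its length. The interior of the middle fifth of that interval misses $E_1$. Taking the middle third of this fifth shows that Lemma 10 applies with $g_j=2^{-j}/150$.

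As the pattern for stage $t$, take the $2^{td}$ cubes of generation $t$ of $E=E_1^d$ as cells, and the center of the unit cube as hub. Copy it into all cubes of a sufficiently late generation. Then $S=E$. By Lemma 11, each copy contains a star of order $2^{td}$ with leaves in $E$. Lemma 9 completes the proof. ∎

**Proof of the negative part of Theorem 2(b)** Let $\eta=\min\{\varepsilon/3,1/6\}$. Since (6) fails, $\sum_j2^jw_j^{1/m}<\infty$. We can therefore choose $g_j$ with $w_j^{1/m}=o(g_j)$ and $\sum_j2^jg_j<\infty$. Put

$$E_1=\{s\in[0,1]:\ \operatorname{dist}(s,2^{-j-1}\mathbb Z)\ge2g_j\text{ for all }j\ge j_0\}.$$

For large $j_0$, Lemma 10 applies and $E=E_1^d$ has volume at least $1-\eta$.

At stage $t$, use the $(\tau_t,N_t')$-pattern with $\tau_t=\eta2^{-t}$ and $N_t'\ge2^{d+1}t/\tau_t$. For a large sample size $n=n(t)$, copy it into all cubes of the grid of mesh

$$h_t=\big\lfloor(\tau_tn/(2k_n))^{1/d}\big\rfloor^{-1}.$$

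Choose $n(t)$ increasing and so large that Lemma 11 applies. Then $S$ has volume at least $1-3\eta$. Each hub of stage $t$ has volume between $2k_n/n$ and $2^{d+1}k_n/n$, and each cell has volume at most $k_n/(tn)$.

Fix a testing point in $S$ and let $n=n(t)$. By (12), with probability at least $1-e^{-k_n/4}$, all its positively labeled neighbors lie in its own cell. The expected number of training inputs in that cell is at most $k_n/t$. Hence, on $\{X\in S\}$, the mean $\bar Y_n=k_n^{-1}\sum_{i\in I_n}Y_i$ tends to $-1$ in probability along $n(t)$.

For the hinge loss, $\hat Q_n(s)=1-s\bar Y_n$ on $[-1,1]$. Lemma 5 thus gives $\hat f_n(X)\bar Y_n\ge|\bar Y_n|-o_P(1)$. So, on $\{X\in S\}$, the prediction tends to $-1$ in probability along $n(t)$, while $Y=1$. ∎

### D.3 Translation Invariant Kernels (Theorem 3)

Here $\rho(r)/r\to\infty$ as $r\to0$. Let $\omega_1,\omega_2,\ldots\in(0,1)$ be rationally independent. For $N\ge2$, put

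$$G_N(s)=\sum_{l=1}^N(1-\cos\omega_ls)\le N\min\{s^2,2\}.$$

By Kronecker's theorem, there are $s_{N,1},\dots,s_{N,N}$ such that $(\omega_ls_{N,i})_{l\le N}$ is as close as we wish, modulo $2\pi$, to $\pi$ times the $i$-th unit vector. Then $G_N(s_{N,i})$ is close to $2$, and $G_N(s_{N,i}-s_{N,j})$ is close to $4$ for $i\ne j$. Fix these numbers so that

$$G_N(s_{N,i}-s_{N,j})\ge G_N(s_{N,i})+1\qquad(i\ne j).\tag{14}$$

Let $T_N=\max_i|s_{N,i}|$ and $A_N=2+T_N^2\big(1+\sum_{2\le N'<N}N'A_{N'}\big)$. Starting from $\ell_1=1$, choose a decreasing sequence $\ell_N>0$ such that

$$\ell_NT_N\le\frac1N,\qquad 2NA_N\ell_N^2\le2^{-N}\ell_{N-1}^2,\qquad NA_N\min\{r^2,2\ell_N^2\}\le2^{-N}\rho(r)^2\quad\text{for all }r>0.$$

The last condition holds for small $r$ by the assumption on $\rho$, and for the remaining $r$ once $\ell_N$ is small. Define

$$D(h)=|h|^2+\sum_{N\ge2}A_N\ell_N^2\,G_N(h_1/\ell_N),\qquad\kappa=e^{-D}.$$

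Since $1-\cos(a-b)=\frac12|e^{ia}-e^{ib}|^2$, the kernel $\kappa(x-x')$ has the form (13), with $\Psi$ defined on all of $\mathbb R^d$. On $\mathcal X$, it satisfies $d_K(x,x')^2\le2D(x-x')\le C\rho(|x-x'|)^2$.

Put $x_i=(\ell_Ns_{N,i},0,\dots,0)$. The terms of $D(x_i)$ other than the $N$-th sum to at most $(A_N-1)\ell_N^2$. By (14), the $N$-th term of $D(x_i-x_j)$ exceeds that of $D(x_i)$ by at least $A_N\ell_N^2$. Hence $(0;x_1,\dots,x_N)$ is a star within distance $1/N$ of the origin. By translation invariance, Lemma 9 applies with $E=\mathcal X$. ∎

### D.4 Product Kernels (Theorem 4)

Assume $\alpha_1<1$ and put $D_0(t,s)=|t|^{\alpha_1}+|s|^{\alpha_2}$. Configurations of the following kind were used by Le Donne and Rigot (2016) to disprove the Besicovitch covering property for certain products of a line and a snowflaked line.

Put $s_j=3^{-j}$, and choose $0<t_1<t_2<\cdots$ inductively. For $i<j$, we have $(s_i-s_j)^{\alpha_2}>s_j^{\alpha_2}$. As $t_j\to\infty$, we also have $t_j^{\alpha_1}-(t_j-t_i)^{\alpha_1}\to0$ and $(t_j-t_i)^{\alpha_1}\to\infty$. So $t_j$ can be chosen such that

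$$D_0(t_j-t_i,s_j-s_i)>\max\{D_0(t_i,s_i),D_0(t_j,s_j)\}\qquad\text{for all }i<j.\tag{15}$$

Let $D$ and $\psi_j$ be as in B.5. For both types of factors, $\psi_j(at)/\psi_j(a)\to t^{\alpha_j}$ as $a\to0$; for Matérn factors, this follows from (10). Let $a,b\to0$ subject to $\psi_1(a)=\psi_2(b)$. Then

$$D(at,bs,0,\dots,0)/\psi_1(a)\to D_0(t,s).$$

For fixed $N$ and small $a$, the finitely many strict inequalities (15) with $j\le N$ therefore carry over to $D$. The points $(at_i,bs_i,0,\dots,0)$, $i\le N$, are the leaves of an arbitrarily small star with hub $0$. By translation invariance, Lemma 9 applies with $E=\mathcal X$. ∎
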